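# A short proof of strong convergence for two anchored CQ algorithms for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of two theorems of Tang and Liu. They state that, for a consistent split feasibility problem in real Hilbert spaces and suitable parameters, two anchored CQ iterations converge in norm to the solution nearest to the anchor. Both follow from one recursion for the squared distance to that solution, with an error term independent of the iterates. We do not need to prove first that the iterates are bounded or asymptotically regular, and we extract no subsequence of them. All the original parameter choices are covered, and no condition on consecutive step sizes is needed.

**MSC:** 90C25; 47J25

**Keywords:** split feasibility problem; CQ algorithm; strong convergence; quadratic penalty

## 1 Introduction

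Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Omega=\{x\in C: Ax\in Q\}. \tag{1.1}$$

We assume throughout that $\Omega\neq\emptyset$. We write $P_C$ for the metric projection onto $C$ and, given step sizes $\gamma_n$, put

$$L=\|A\|^2=\rho(A^*A),\qquad U_n=I-\gamma_nA^*(I-P_Q)A.$$

Byrne's CQ algorithm [2] is $x_{n+1}=P_CU_nx_n$ with a constant step size in $(0,2/L)$. In general it converges only weakly. Xu [3] obtained strong convergence by adding an anchor in the manner of Halpern, and Dang and Gao [4] obtained it by combining a shrinking factor with Krasnoselskii-Mann relaxation. For arbitrary $u,x_0\in H_1$, Tang and Liu [5] studied the iterations

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\bigl(t_nu+(1-t_n)U_nx_n\bigr),\quad n\ge0, \tag{1.2}$$

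and

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\bigl(t_nu+(1-t_n)P_CU_nx_n\bigr),\quad n\ge0. \tag{1.3}$$

Their Theorems 1 and 2 state that both converge strongly to $P_\Omega u$ if $\alpha_n,t_n\in(0,1)$ and

- (T1) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;
- (T2) $t_n\to0$ and $\sum t_n=\infty$;
- (T3) $0<\liminf\gamma_n\le\limsup\gamma_n<2/L$;
- (T4) $\gamma_{n+1}-\gamma_n\to0$.

They first bound the iterates and obtain $x_{n+1}-x_n\to0$ from Suzuki's lemma [6]. They then locate the weak cluster points by the demiclosedness principle and conclude with Xu's lemma on real sequences [7].

A shorter route to results of this kind is due to Maingé [8]. It distinguishes whether the distance to the solution is eventually monotone, and if it is not, works along a specially selected subsequence. López *et al.* [9] used this method for the SFP. Saejung and Yotkaew [10] and He and Yang [11] condensed it into lemmas on real sequences, and related devices appear in recent work on Halpern iterations [12, 13].

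The work closest to ours concerns Tikhonov regularization. For regularized subgradient flows, Cominetti, Peypouquet and Sorin [14] control the error in a differential inequality by comparison with a static regularized minimization problem. May [15] transferred this idea to the gradient projection method. His scheme includes (1.2) with $\alpha_n\equiv1$, provided that $t_n/((1-t_n)\gamma_n)$ decreases to zero. He uses this monotonicity to prove $\sum\|x_{n+1}-x_n\|^2<\infty$, which disposes of a remainder in his recursion.

We use the same idea of comparison with a static problem. Our observation is that, for the SFP, completing a square gives an estimate with no such remainder on the whole range $0<\gamma_n<2/L$ (Lemma 2.2). Each step can then be treated on its own, and the relaxation is handled by convexity alone. We prove that (1.2) and (1.3) converge strongly to $P_\Omega u$ whenever $\alpha_n,t_n\in[0,1]$ and

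- (C1) $t_n\to0$ and $\sum\alpha_nt_n=\infty$;
- (C2) $c_n:=\gamma_n(2-\gamma_nL)>0$ for all large $n$, and $t_n/c_n\to0$.

Conditions (T1) and (T2) imply (C1). Condition (T3) gives $\liminf c_n>0$, which together with (T2) implies (C2). Both theorems of [5] are therefore included in full.

## 2 Preliminaries

We use only the following basic facts about Hilbert spaces. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence. The projection onto a nonempty closed convex set $D$ satisfies

$$\langle y-P_Dy,\;p-P_Dy\rangle\le0\quad\text{for all }p\in D. \tag{2.1}$$

The set $\Omega$ is closed and convex. Fix $u\in H_1$ and put

$$q=P_\Omega u,\qquad d=\|u-q\|,\qquad r(w)=\|Aw-P_QAw\|=\operatorname{dist}(Aw,Q).$$

For $w,y\in H_1$ let

$$\ell_w(y)=\|y-q\|^2-\|y-w\|^2=\|w-q\|^2+2\langle y-w,\,w-q\rangle .$$

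The second expression shows that $\ell_w$ is affine. Since $q\in C$, it also shows, by (2.1), that

$$\|w-q\|^2\le\ell_w(y)\quad\text{if }w=P_Cy. \tag{2.2}$$

The first lemma is the classical convergence of optimal values in the quadratic penalty method. It makes no reference to the algorithms.

**Lemma 2.1** *For every $\varepsilon>0$ there is $K>0$ such that*

$$\|u-w\|^2+K\,r(w)^2\ge d^2-\varepsilon\quad\text{for all }w\in C.$$

*Proof* Otherwise there are points $w_k\in C$, $k\ge1$, with $\|u-w_k\|^2+k\,r(w_k)^2<d^2-\varepsilon$. Then $\{w_k\}$ is bounded and $Aw_k-P_QAw_k\to0$. Along a subsequence, $w_k\rightharpoonup w$, and hence $P_QAw_k\rightharpoonup Aw$. Since $C$, $Q$ and closed balls are weakly closed, $w\in\Omega$ and $\|u-w\|^2\le d^2-\varepsilon$. This contradicts $d=\operatorname{dist}(u,\Omega)$. $\square$

The second lemma is a variant of the usual estimate for a CQ step. It measures the residual at an arbitrary point $w$, instead of at the point $x$ where the step is taken.

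**Lemma 2.2** *Let $x\in H_1$ and $v=x-\gamma A^*(I-P_Q)Ax$, where $c:=\gamma(2-\gamma L)>0$. Then*

$$\ell_w(v)\le\|x-q\|^2-c\,r(w)^2\quad\text{for all }w\in H_1.$$

*Proof* Note that $c>0$ forces $\gamma>0$. Put $e=Ax-P_QAx$ and $g=Aw-P_QAx$, so that $e=g+A(x-w)$ and $\|g\|\ge r(w)$. Since $Aq\in Q$, (2.1) gives $\langle e,Aw-Aq\rangle\ge\langle e,g\rangle$. As $v=x-\gamma A^*e$, we obtain

$$\begin{aligned}
\|x-q\|^2-\ell_w(v)&=\|x-w\|^2+2\gamma\langle e,Aw-Aq\rangle\\
&\ge\|x-w\|^2+2\gamma\langle g+A(x-w),g\rangle\\
&=\|x-w+\gamma A^*g\|^2+2\gamma\|g\|^2-\gamma^2\|A^*g\|^2\\
&\ge c\|g\|^2\ge c\,r(w)^2. \qquad\square
\end{aligned}$$

## 3 Main results

We begin with the iteration (1.2).

**Theorem 1** *Suppose that $\Omega\ne\emptyset$, that $\alpha_n,t_n\in[0,1]$, and that (C1) and (C2) hold. Then for all $u,x_0\in H_1$ the sequence (1.2) converges strongly to $P_\Omega u$.*

*Proof* Let $\varepsilon>0$ and take $K$ from Lemma 2.1. Choose $N$ such that

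$$c_n>Kt_n\quad\text{and}\quad t_nd^2\le\varepsilon\qquad\text{for all }n\ge N.$$

Fix $n\ge N$ and write $t=t_n$, $v=U_nx_n$ and $z=w=P_C(tu+(1-t)v)$. By (2.2), and because $\ell_w$ is affine, $\|z-q\|^2\le t\ell_w(u)+(1-t)\ell_w(v)$. Since $\ell_w(u)=d^2-\|u-w\|^2$ and $t\ge t(1-t)$, it follows that

$$\|z-q\|^2\le td^2-t(1-t)\|u-w\|^2+(1-t)\ell_w(v). \tag{3.1}$$

Apply Lemma 2.2 with $c_n>Kt$, and then Lemma 2.1 at the point $w\in C$:

$$\begin{aligned}
\|z-q\|^2&\le(1-t)\|x_n-q\|^2+td^2-t(1-t)\bigl(\|u-w\|^2+K\,r(w)^2\bigr)\\
&\le(1-t)\|x_n-q\|^2+t\bigl(td^2+(1-t)\varepsilon\bigr)\\
&\le(1-t)\|x_n-q\|^2+2\varepsilon t.
\end{aligned}$$

Since $x_{n+1}=(1-\alpha_n)x_n+\alpha_nz$, convexity of $\|\cdot\|^2$ gives

$$\|x_{n+1}-q\|^2-2\varepsilon\le(1-\alpha_nt_n)\bigl(\|x_n-q\|^2-2\varepsilon\bigr),\quad n\ge N. \tag{3.2}$$

Iterating, and using $0\le1-s\le\exp(-s)$ for $s\in[0,1]$, we get

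$$\|x_{n+1}-q\|^2\le2\varepsilon+\|x_N-q\|^2\exp\Bigl(-\sum_{k=N}^{n}\alpha_kt_k\Bigr).$$

By (C1) the right-hand side tends to $2\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to q$. $\square$

For the iteration (1.3), only the derivation of (3.1) changes.

**Theorem 2** *Under the assumptions of Theorem 1, for all $u,x_0\in H_1$ the sequence (1.3) converges strongly to $P_\Omega u$.*

*Proof* With $\varepsilon,K,N,t,v$ as above, put $w=P_Cv$ and $z=tu+(1-t)w$. Expanding the square gives

$$\|z-q\|^2=td^2-t(1-t)\|u-w\|^2+(1-t)\|w-q\|^2,$$

so (3.1) follows from (2.2). Again $w\in C$ and $x_{n+1}=(1-\alpha_n)x_n+\alpha_nz$. The argument after (3.1) uses nothing else about $w$ and $z$, so it applies unchanged. $\square$

**Remark 3.1** Theorems 1 and 2 contain those of Tang and Liu [5] and dispense with (T4) and $\limsup\alpha_n<1$. They also allow $\alpha_n$ to approach $0$, and $\gamma_n$ to approach $0$ or $2/L$, as far as (C1) and (C2) permit. We regard this as a by-product of the proof. Maingé's method is already known to remove conditions on consecutive parameters [9, 10], and ratio conditions similar to (C2) occur in [13, 15].

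**Remark 3.2** The proof compares with the three earlier approaches as follows.

1. Compared with [5], it omits the bound on the iterates, the comparison of consecutive steps, Suzuki's lemma, the averagedness of $U_n$ and the demiclosedness principle.
2. The method of [8–11] needs a bound on the iterates, a residual estimate, an anchored recursion, an analysis of weak cluster points, and a case distinction with a selection of indices. In [10, 11] the last of these is contained in the proof of a sequence lemma. Here the bound, the case distinction and the selection all disappear, and weak compactness is used only in Lemma 2.1.
3. Compared with [15], it omits the descent lemma, the summability of $\|x_{n+1}-x_n\|^2$ and the study of the regularized minimizers. It requires no monotonicity of the parameters, and it covers relaxation and both positions of the anchor.

Those approaches finish with a form of Xu's lemma [7]. The recursion (3.2) has a constant error and is simply multiplied out.

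## 4 Conclusions

For a consistent SFP and parameters satisfying (C1) and (C2), strong convergence of (1.2) and (1.3) rests on two facts. The error in one step is controlled by a quadratic penalty function evaluated at a point of $C$. For a large penalty parameter, that function is nowhere on $C$ much smaller than $\operatorname{dist}(u,\Omega)^2$. Together these give (3.2), and with it both theorems of Tang and Liu.
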